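\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ZZ{\mathbb{Z}}

\title{A short coupling proof that sequence lengths do not allow
consistent distance estimation under the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fan, Legried and Roch proved that, under the TKF91 model of insertions,
deletions and substitutions, the evolutionary distance between two sequences
cannot be estimated consistently from their lengths as the expected length
grows. We give a short proof of their theorem that needs no limit theorem, no
moment estimate and no formula for the transition probabilities. It uses only
that the length is reversible and changes by one unit at a time. The resulting
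bound is explicit and non-asymptotic: on two-leaf trees of heights $h_1>h_2$,
the laws of the pair of leaf lengths are at total variation distance at most
$1-\frac{1}{32}(h_2/h_1)^2$.
\end{abstract}

\section{Introduction}

Many methods for inferring a phylogeny begin by estimating the evolutionary
distance between each pair of observed sequences~\cite{Ste16}. When sequences
undergo insertions and deletions, as in the TKF91 model of Thorne, Kishino and
Felsenstein~\cite{TKF91}, their lengths drift apart over time. Since lengths
can be read off without an alignment, it is natural to ask how much they reveal
about distances.

Thatte~\cite{Tha06} answered this question at the level of distributions. Let
$\lambda<\mu$ be the insertion and deletion rates, and let
$\bar L=\lambda/(\mu-\lambda)$ be the mean length at equilibrium. The lengths
$N_1,N_2$ of two sequences at distance $t$ satisfy
\[
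\E[N_2\mid N_1]=\bar L+(N_1-\bar L)\,e^{-(\mu-\lambda)t},
\]
so their joint law determines $\lambda/\mu$ and $\mu t$. (See~\cite{XLF24} for
identifiability results with an arbitrary root sequence.) Thatte also proposed
estimating $\mu t$ from a single pair of long sequences. Fan, Legried and
Roch~\cite[Theorem~1]{FLR20} showed that this cannot be done consistently from
the lengths: as $\lambda\nearrow\mu$, so that $\bar L\to\infty$, the laws of
$(N_1,N_2)$ at two different distances keep a non-vanishing overlap.

Their proof is the only earlier one known to us. It conditions on the root
length, removes the immortal link, and writes each leaf length as a sum of
independent progeny sizes. It then bounds three moments of these sizes
uniformly in $\lambda$, applies the Berry--Esseen theorem on a family of short
intervals, and uses one remaining summand to pass from intervals to single
points. A later impossibility result of the same authors, for $k$-mer counts
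under a substitution model, relies on a local central limit
theorem~\cite{FLR22}.

In this note we prove the theorem of~\cite{FLR20} without approximating either
law. We run two copies of the length process, give one of them a head start,
and show by symmetry that they cross with a probability bounded below
independently of $\lambda$ and $\mu$. The ingredients are classical. Merging
independent chains when they meet is Doeblin's coupling~\cite{Lin92}. The fact
that independent birth--death chains cannot cross without meeting underlies
the work of Karlin and McGregor~\cite{KM59} and was used for coupling by
Lindvall~\cite{Lin79}. Lemma~\ref{L:reflect} below is the simplest case of
reflection positivity (see e.g.~\cite{FILS78}), and the sign change in
Lemma~\ref{L:cross} is borrowed from the usual proof of L\'evy's universal
chord theorem~\cite{Lev34}. Our contribution is to combine these into a
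crossing bound that does not depend on the rates.

\bigskip

{\bf Organization.} Section~\ref{sec:defs} describes the model.
Section~\ref{sec:results} states the theorem and outlines the argument, which
is carried out in Section~\ref{sec:proof}.

\section{Basic definitions}
\label{sec:defs}

As in~\cite{FLR20} we use a binary alphabet, although the alphabet has no
effect on lengths.

\begin{definition}[TKF91 model]
A \textbf{sequence} consists of an \textbf{immortal link} $\bullet$ followed by
a finite, possibly empty, string of digits in $\{0,1\}$. Fix rates $\nu>0$ and
$0<\lambda<\mu$, and a distribution $\pi$ on $\{0,1\}$. In the \textbf{TKF91
process}, each digit is resampled from $\pi$ at rate $\nu$ and is deleted at
rate $\mu$. In addition, each digit, and also the immortal link, inserts a new
digit drawn from $\pi$ directly to its right at rate $\lambda$. All clocks and
draws are independent.
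\end{definition}

\begin{definition}[Length chain]
The \textbf{length} of a sequence is its number of digits. Under the TKF91
process it is a Markov chain on $\ZZ_+$, which we call the \textbf{length
chain}, with jumps
\[
x\to x+1\ \text{ at rate }\lambda(x+1),
\qquad
x\to x-1\ \text{ at rate }\mu x.
\]
We write $p_t(x,y)$ for its transition probabilities.
\end{definition}

Under the stationary law $\Pi$ of the TKF91 process, the digits are i.i.d.\
with law $\pi$ and the length has law $\gamma_x=(1-\lambda/\mu)(\lambda/\mu)^x$,
$x\in\ZZ_+$. The length chain does not explode, since its rates grow linearly,
and it satisfies the detailed balance equations
$\gamma_x\,\lambda(x+1)=\gamma_{x+1}\,\mu(x+1)$. It is therefore reversible
(see e.g.~\cite[Section~3.7]{Nor97}), that is,
\begin{equation}\label{E:rev}
\gamma_x\,p_t(x,y)=\gamma_y\,p_t(y,x)
\qquad\text{for all } x,y\in\ZZ_+,\ t\ge0.
\end{equation}

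\bigskip

{\bf Setting.} The two-leaf star tree of height $h$ has a root joined to each
of two labeled leaves by an edge of length $h$. The root sequence is drawn from
$\Pi$ and then evolves independently along the two edges.

It is convenient to prolong both edges forever and to view them as the two
halves of the real line. So let $X_0$ have law $\gamma$ and, given $X_0$, let
$(X_t)_{t\ge0}$ and $(X_{-t})_{t\ge0}$ be independent length chains started at
$X_0$. The pair of leaf lengths on the tree of height $h$ is then distributed
as $(X_{-h},X_h)$. For any real times $t_0<\dots<t_k$,
\begin{equation}\label{E:fdd}
\P(X_{t_0}=x_0,\dots,X_{t_k}=x_k)
=\gamma_{x_0}\prod_{j=1}^k p_{t_j-t_{j-1}}(x_{j-1},x_j).
\end{equation}
Indeed, if $0$ is one of the times, use~\eqref{E:rev} to move the factor
$\gamma$ step by step from time $0$ to time $t_0$. Otherwise, add $0$ to the
list and sum over the value of $X_0$. By~\eqref{E:fdd}, the process
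$(X_t)_{t\in\mathbb{R}}$ is stationary.

\section{Main result}
\label{sec:results}

We compare probability measures $\alpha,\beta$ on $\ZZ_+^2$ through the total
variation distance
\[
\|\alpha-\beta\|_{TV}=\sup_{A\subseteq\ZZ_+^2}|\alpha(A)-\beta(A)|.
\]
If $\xi$ and $\xi'$ are random variables on one probability space with laws
$\alpha$ and $\beta$, the definition immediately gives the coupling inequality
$\|\alpha-\beta\|_{TV}\le 1-\P(\xi=\xi')$.

\begin{theorem}[Uniform overlap of the laws of the leaf lengths]
\label{T:main}
Let $h_1>h_2>0$. For $i\in\{1,2\}$, let $\mathcal{L}_i$ be the law of the pair
of leaf lengths for the TKF91 process on the two-leaf star tree of height
$h_i$, with root sequence drawn from $\Pi$. Then, for all $0<\lambda<\mu$,
\begin{equation}\label{E:main}
\|\mathcal{L}_1-\mathcal{L}_2\|_{TV}
\le 1-\frac{1}{32}\left(\frac{h_2}{h_1}\right)^2 .
\end{equation}
In particular,
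$\limsup_{\lambda\nearrow\mu}\|\mathcal{L}_1-\mathcal{L}_2\|_{TV}<1$ for every
$\mu\in(0,\infty)$.
\end{theorem}

The last assertion is~\cite[Theorem~1]{FLR20}. It rules out a consistent
estimator $\hat h$ of the height based on the leaf lengths, because the
probability that $\hat h>(h_1+h_2)/2$ would have to tend to $1$ under
$\mathcal{L}_1$ and to $0$ under $\mathcal{L}_2$.

\bigskip

{\bf Proof idea.} Set
\[
s=2h_2
\qquad\text{and}\qquad
\delta=2(h_1-h_2).
\]
Seen from one leaf, the length at the other leaf is obtained by running the
length chain for time $\delta+s$ on the taller tree and for time $s$ on the
shorter one. We use the two halves of $X$ for these two runs, giving the right
half a head start of $\delta$. There are three steps.
\begin{enumerate}
\item If the paths $t\mapsto X_{\delta+t}$ and $t\mapsto X_{-t}$ change order
by time $s$, then they meet, and they can be merged so that both runs end at
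the same value.

\item With probability at least $1/4$, the difference $X_{\delta+t}-X_t$ is
nonpositive at $t=-\delta$ and nonnegative at $t=0$. By stationarity, it
therefore has a fair chance of changing sign in any given short window. A
reflection then lets us replace $X_t$ by $X_{-t}$.

\item Choosing a window of length at most $s$ gives~\eqref{E:main}.
\end{enumerate}

\section{Proof}
\label{sec:proof}

We now prove Theorem~\ref{T:main}, with $s$ and $\delta$ as above.

\bigskip

\noindent
{\bf Step 1. Reducing the problem to a crossing probability.} By stationarity,
$(X_{-h},X_h)$ has the same law as $(X_0,X_{2h})$. Thus $\mathcal{L}_1$ is the
law of $(X_0,X_{\delta+s})$ and $\mathcal{L}_2$ is the law of $(X_0,X_s)$.

\begin{lemma}[Crossing implies overlap]\label{L:couple}
For every $u\in(0,s]$,
\[
\|\mathcal{L}_1-\mathcal{L}_2\|_{TV}
\le 1-\P\big(X_\delta\le X_0,\ X_{\delta+u}\ge X_{-u}\big).
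\]
\end{lemma}

\begin{proof}
For $t\ge0$, let $U_t=X_{\delta+t}$ and $V_t=X_{-t}$. By the construction of
$X$ and the Markov property at time $\delta$, conditionally on $(U_0,V_0)$ the
processes $U$ and $V$ are independent length chains started at $U_0$ and $V_0$.
Define
\[
\tau=\inf\{t\ge0: U_t=V_t\},
\qquad
W_t=\begin{cases}V_t & \text{if } t\le\tau,\\ U_t & \text{if } t>\tau.\end{cases}
\]
By the strong Markov property of $(U,V)$ at $\tau$, the process $W$ has the
same law as $V$, so it is a length chain started from $\gamma$. Hence
$(X_0,W_s)=(W_0,W_s)$ has law $\mathcal{L}_2$, while $(X_0,U_s)$ has law
$\mathcal{L}_1$. These two pairs are equal when $\tau\le s$, so the coupling
inequality gives
\[
\|\mathcal{L}_1-\mathcal{L}_2\|_{TV}\le 1-\P(\tau\le s).
\]
Almost surely, two independent length chains never jump at the same time. The
integer-valued process $U-V$ therefore moves by steps of $\pm1$. If
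$U_0\le V_0$ and $U_u\ge V_u$, it must vanish somewhere in $[0,u]$, and then
$\tau\le u\le s$.
\end{proof}

\bigskip

\noindent
{\bf Step 2a. Reflecting at the root.} For an event $A$ determined by
$(X_t)_{t\ge0}$, let $A^*$ be its mirror image, obtained by replacing each
$X_t$ with $X_{-t}$.

\begin{lemma}[Reflection inequality]\label{L:reflect}
For every such event, $\P(A\cap A^*)\ge\P(A)^2$.
\end{lemma}

\begin{proof}
Given $X_0$, the events $A$ and $A^*$ are independent and equally likely. So
$\P(A\cap A^*)=\E\big[\P(A\mid X_0)^2\big]\ge\P(A)^2$ by Jensen's inequality.
\end{proof}

\bigskip

\noindent
{\bf Step 2b. Bounding the crossing probability.} We apply
Lemma~\ref{L:reflect} twice, with a union bound in between.

\begin{lemma}[Crossing bound]\label{L:cross}
Let $n\ge1$ be an integer and let $u=\delta/n$. Then
\[
\P\big(X_\delta\le X_0,\ X_{\delta+u}\ge X_{-u}\big)\ge\frac{1}{32n^2}.
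\]
\end{lemma}

\begin{proof}
Write $D_t=X_{\delta+t}-X_t$. By~\eqref{E:rev}, the pairs $(X_0,X_\delta)$ and
$(X_\delta,X_0)$ have the same law, so $\P(X_\delta\ge X_0)\ge1/2$.
Lemma~\ref{L:reflect} then gives
\[
\P(D_{-\delta}\le0\le D_0)
=\P(X_{-\delta}\ge X_0,\ X_\delta\ge X_0)\ge\frac14 .
\]
On this event, $D_{ku}\le0\le D_{(k+1)u}$ for some $k\in\{-n,\dots,-1\}$: take
the largest $k$ in this range with $D_{ku}\le0$. By stationarity, each of these
$n$ possibilities has the same probability as
\[
G=\{D_0\le0\le D_u\}=\{X_\delta\le X_0,\ X_{\delta+u}\ge X_u\}.
\]
Hence $\P(G)\ge1/(4n)$.

The event $G$ is determined by $(X_t)_{t\ge0}$. Exchanging the two halves of
$X$ preserves both the law of $X$ and the event $G\cap G^*$, and it swaps $X_u$
with $X_{-u}$. Therefore, using Lemma~\ref{L:reflect} again,
\[
\P\big(G\cap G^*\cap\{X_u\ge X_{-u}\}\big)
\ge\frac12\,\P(G\cap G^*)
\ge\frac12\,\P(G)^2
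\ge\frac{1}{32n^2}.
\]
On the event on the left we have $X_\delta\le X_0$ and
$X_{\delta+u}\ge X_u\ge X_{-u}$, which proves the lemma.
\end{proof}

\bigskip

\noindent
{\bf Step 3. Combining the two bounds.} Take $n=\lceil\delta/s\rceil$. Then
$u=\delta/n\le s$ and $n\le\delta/s+1=h_1/h_2$. Lemmas~\ref{L:couple}
and~\ref{L:cross} give
\[
\|\mathcal{L}_1-\mathcal{L}_2\|_{TV}
\le 1-\frac{1}{32n^2}
\le 1-\frac{1}{32}\left(\frac{h_2}{h_1}\right)^2 .
\]
This proves Theorem~\ref{T:main}. \qed

\begin{remark}
The jump rates were used only to check non-explosion and~\eqref{E:rev}. The
bound~\eqref{E:main} therefore holds, with the same proof, for every
non-explosive continuous-time birth--death chain whose root state is drawn from
a reversible probability distribution.
\end{remark}

\end{document}
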